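# Attacking a Convex Model through Random Noise Defense: Tight Query Exponents and a Better Noise than Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Noise Defense (RND) adds hidden Gaussian noise of variance $\nu^2$ to each coordinate of every query in $\mathbb R^d$. We determine how many queries are then needed, in the worst case, to find a near-minimal adversarial example of the underlying noise-free model. The margin is assumed convex, $L_0$-Lipschitz and $L_1$-smooth, with $L_1=\infty$ allowed. For a margin tolerance $\epsilon$ and a search radius $R$, put $\alpha=L_0\nu\sqrt d/\epsilon$, $\beta=L_1\nu^2d/\epsilon$ and $\kappa=L_0R/\epsilon$. Once these ratios exceed absolute constants, the best adaptive score-based attack uses
$$\exp\big(\Theta(d\min\{\alpha^{2/3},\beta\})\big)$$
queries, up to a factor polynomial in $\alpha\kappa$. Without noise, polynomially many queries suffice.

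We also show that Gaussian noise is not the best choice. An explicit noise of the same variance forces $\exp(\Omega(d\alpha))$ score queries. When $L_1=\infty$, it forces $\exp(\Omega(d^{3/2}\alpha))$ label queries. The latter bound is optimal among all noises with that covariance, up to the constant in the exponent and a factor $\kappa^{O(d)}$.

## 1 Introduction

A classifier that answers queries can be attacked by someone who never sees its weights. Qin, Fan, Zha and Wu [1] analyze a cheap countermeasure, RND, which evaluates the model at a randomly perturbed copy of each query. They bound the cost of one zeroth-order attack by a quantity quadratic in $\nu/\mu$, the ratio of the defender's noise to the attacker's probing scale. They also study expectation over transformation (EOT), which averages repeated queries, and argue that their analysis extends to decision-based attacks.

This leaves two questions. **1)** The attack problem in [1] is stated for the margin $f$, but the convergence bounds concern stationary points of a smoothed version of $f$. They are also upper bounds for particular algorithms. What does the original problem cost for the best attack? **2)** Would another noise of the same magnitude defend better?

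We study both questions for convex margins. Score-based attacks on this class are easy without noise, so any exponential cost is caused by the defense. Our lower bounds also hold for every larger class, including the non-convex classes of [1]. Our ratio $\alpha$ is exactly their $\nu/\mu$ at the scale $\mu=\epsilon/(L_0\sqrt d)$ used in their analysis.

We make three contributions, each for $\alpha,\beta,\kappa$ above absolute constants.

- We prove upper and lower bounds with matching exponent $d\min\{\alpha^{2/3},\beta\}$ for minimum-norm score-based attacks on Gaussian RND (Theorem 1).
- We extend the lower bound to attacks that need only stay within a given, sufficiently large budget (Theorem 2).
- We construct a better noise and bound what any noise of the same covariance can achieve (Theorem 3).

Table 1: Logarithm of the query complexity of minimum-norm attacks on convex Lipschitz margins. The upper bounds omit an additive $O(\log\kappa)$ for scores and $O(d\log\kappa)$ for labels.

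| Noise | Scores | Labels |
|---|---|---|
| Gaussian | $\Theta(d\alpha^{2/3})$ | $\Theta(d\alpha^{2/3})$ |
| Best with $\mathbb E\,\xi\xi^\top\preceq\nu^2I$ | $\Omega(d\alpha)$ and $O(d^{3/2}\alpha)$ | $\Theta(d^{3/2}\alpha)$ |

## 2 Related Work

**Query-based attacks.** Nelson et al. [2] study near-minimal evasion from exact labels, given an adversarial starting point. Polynomially many queries suffice when the adversarial region is convex, as it is here. Their exponential lower bounds concern the opposite case, in which the benign region is convex. PopSkipJump [3] adapts a decision-based attack to randomized classifiers.

**Black-box defense.** Small input noise was proposed as a defense in [1, 4], and feature noise is analyzed in [5]. These works examine specific gradient estimators or search steps. They do not determine the cost of the best adaptive attack.

**Deconvolution.** Hidden noise on a chosen input is called Berkson error; see [6] for active learning of one-dimensional thresholds. The closest statistical work concerns convex sets observed through blur [7, 8]. Brunel, Klusowski and Yang [8] observe $n$ uniform points of a convex body with Gaussian errors, in fixed dimension. They bound the Hausdorff risk above by $O(\log\log n/\sqrt{\log n})$ and below by $(\log n)^{-2-o(1)}$. Their lower bound hides small oscillations on a curved boundary, and ours uses the same idea. We handle adaptive queries and full scores, and obtain matching exponents with constants independent of $d$.

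**Techniques.** Matching moments by the Borsuk–Ulam theorem follows the tradition of Hobby and Rice [9]. Our attack uses a relative of the Kaiser window, much as needle polynomials are used in measure-based optimization [10]. It also uses the perceptron argument and the level-set sampling idea of pure adaptive search [11].

## 3 Preliminaries

### 3.1 Score-based and Decision-based Attacks

Let $d\ge2$, let $x_0$ be the benign example, and let $f:\mathbb R^d\to\mathbb R$ be the margin. A point $x$ is *adversarial* if $f(x)\le0$. The distance to the nearest adversarial example of confidence $\epsilon$ is
$$r_\epsilon(f)=\min\{\|x-x_0\|:f(x)\le-\epsilon\}.$$
A *minimum-norm attack* must output an adversarial $\hat x$ with $\|\hat x-x_0\|\le r_\epsilon(f)$. A *fixed-budget attack* must output an adversarial $\hat x$ with $\|\hat x-x_0\|\le R$. Vector norms are Euclidean, and $B(x,r)$ is a closed ball.

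### 3.2 Random Noise Defense

For each query $x$, the defender draws a fresh hidden noise $\xi$. A score query returns $f(x+\xi)$, and a label query returns $\mathbb I(f(x+\xi)\le0)$. Gaussian RND uses $\xi\sim\mathcal N(0,\nu^2I)$.

The attacker knows the noise law and all parameters. It may query anywhere, adaptively and at random, with unlimited computation. **Success is judged on the underlying model $f$**, as in the optimization problem of [1, Section D.1].

## 4 Query Complexity of Random Noise Defense

**Assumption 1.** $f$ is convex and $L_0$-Lipschitz.

**Assumption 2.** $\nabla f$ is $L_1$-Lipschitz. Setting $L_1=\infty$ drops this assumption.

**Assumption 3.** $f(x_0)>0$ and $r_\epsilon(f)\le R$.

**Notations.** We write
$$\alpha=\frac{L_0\nu\sqrt d}{\epsilon},\qquad \beta=\frac{L_1\nu^2d}{\epsilon},\qquad \kappa=\frac{L_0R}{\epsilon},\qquad \Gamma=\min\{\alpha^{2/3},\beta\},$$
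and assume $\kappa\ge24$ throughout. The letters $c,C$ denote positive absolute constants that may change between occurrences. Also $\operatorname{sinc}t=\sin(t)/t$.

**Definition 1.** $Q$ is the least number of score queries with which a minimum-norm attack succeeds with probability at least $2/3$ on every $f$ satisfying Assumptions 1–3. Define $Q^{\rm dec}$ likewise for label queries, and $Q^{\rm bud}$ for fixed-budget attacks with score queries. Then $Q^{\rm bud}\le Q\le Q^{\rm dec}$.

### 4.1 Theoretical Analysis of Gaussian Noise Against Adaptive Attacks

**Theorem 1.** *For Gaussian RND under Assumptions 1–3, if $\Gamma\ge C$, then*
$$e^{cd\Gamma}\le Q\le e^{Cd\Gamma}(\alpha\kappa)^C,\qquad Q^{\rm dec}\le e^{Cd\alpha^{2/3}}\kappa^{Cd}.$$

**Remark 1.** Let $f_\nu(x)=\mathbb Ef(x+\xi)$. The two bias bounds used in [1] say that $|f_\nu-f|\le\epsilon\min\{\alpha,\beta/2\}$. If $\Gamma\le1/8$, the attacker can therefore work with $f_\nu$, which is convex and is observed with unbiased sub-Gaussian error. Stochastic zeroth-order convex optimization [12] then needs only $\mathrm{poly}(d,\kappa,1+\alpha)$ queries. Theorem 1 shows that **the cost becomes exponential in $d$ once both bias bounds exceed a constant multiple of the tolerance**. Neither EOT nor any other adaptive strategy avoids this.

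**Where the exponent $2/3$ comes from.** Informally, a convex margin whose level sets have radius $\rho$ can carry bumps of angular width $\phi$ and height $\epsilon\approx L_0\rho\phi^2$. The bumps can be rearranged without changing any moment of degree below $m\approx d/\phi$. They are then nearly invisible below frequency $m/\rho$, and Gaussian noise damps higher frequencies by $e^{-c\nu^2m^2/\rho^2}$. Balancing $m$ against $\nu^2m^2/\rho^2$ gives $m\approx d\alpha^{2/3}$.

### 4.2 Theoretical Analysis of Gaussian Noise Against Fixed-Budget Attacks

The hardness persists when the attacker is told how far it may move.

**Theorem 2.** *For Gaussian RND under Assumptions 1–3, let $\Gamma_R=\min\{\Gamma,\sqrt\kappa,R\sqrt{L_1/\epsilon}\}$. If $\Gamma_R\ge C$, then $Q^{\rm bud}\ge e^{cd\Gamma_R}$.*

When $R$ is large enough that $\Gamma_R=\Gamma$, this matches the exponent of the upper bound in Theorem 1.

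### 4.3 RND with Band-Limited Noise

Gaussian noise weakens high frequencies but does not remove them. Let $\xi^\star$ have independent coordinates with density proportional to
$$\operatorname{sinc}^4\!\big(\sqrt3\,t/(2\nu)\big).$$
This is the classical Jackson kernel. It has mean zero and variance $\nu^2$, and its characteristic function vanishes outside $[-4/\nu,4/\nu]$.

**Theorem 3.** *Under Assumptions 1 and 3, with $L_1=\infty$ and $\alpha\ge C$, the following hold.*

*(a) The noise $\xi^\star$ gives $Q\ge e^{cd\alpha}$ and $Q^{\rm dec}\ge e^{cd^{3/2}\alpha}$.*

*(b) Every noise with $\mathbb E\,\xi\xi^\top\preceq\nu^2I$ gives $Q\le e^{Cd^{3/2}\alpha}\kappa^C$ and $Q^{\rm dec}\le e^{Cd^{3/2}\alpha}\kappa^{Cd}$.*

*(c) The bound $Q\ge e^{cd\alpha}$ also holds for some noise within total variation distance $e^{-d}$ of $\mathcal N(0,\nu^2I)$. For this noise and for $\xi^\star$, it remains true under Assumption 2 if $\beta\ge C$.*

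**Remark 2.** Thus **changing the noise raises the power of $\alpha$ in the exponent from $2/3$ to $1$, and at fixed covariance it cannot be raised further**.

**Trade-off with clean accuracy.** The noise in (c) gives every classifier the same clean accuracy as Gaussian RND, to within $e^{-d}$. We make no claim about its covariance.

## 5 Conclusion

For convex margins, we found the order of the query exponent of Gaussian RND against score-based attacks, and showed that band-limited noise improves it. For the best noise and score feedback, a factor $\sqrt d$ in the exponent remains open.

The results are worst-case, and the absolute constants are large. They do not certify the networks or noise levels tested in [1]. They also do not address an attacker who only wants the randomized model to err on one draw of its noise.

---

# Supplementary Materials

Section A constructs the hard pair of margins. Section B proves the lower bounds of Theorems 1–3, and Section C proves the upper bounds.

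## A Construction of Indistinguishable Margins

**Lemma 1.** *Let $0<\phi\le1/36$. There are convex, $1$-Lipschitz functions $F_+,F_-$ with $1$-Lipschitz gradients such that:*

*(i) $F_+(e_1)-F_-(e_1)=\phi^2/12$ and $\nabla F_\pm(e_1)=e_1/3$, where $e_1$ is the first coordinate vector.*

*(ii) For some point $y_0$, orthonormal vectors $p,v$ and $\lambda\in(0,1/3]$, we have $F_+(y_0)=F_-(y_0)$ and $\nabla F_\pm(y_0)=\lambda p\pm\phi v/8$.*

*(iii) If the characteristic function of $\zeta$ vanishes outside $B(0,d/(1440\phi))$, then for every $y$ the laws of $F_+(y+\zeta)$ and $F_-(y+\zeta)$ have total variation distance at most $e^{-d/(72\phi)}$.*

*Proof.* Put $m=\lfloor d/(36\phi)\rfloor$. Then $m\ge d$ and $m\ge d/(72\phi)$.

**Matching moments.** Take a maximal set of unit vectors $p_1,\dots,p_M$ with pairwise distances at least $4\phi$. The caps of chordal radius $4\phi$ around them cover the sphere. A cap of angular radius $\vartheta\le\pi/2$ has normalized area at most $\frac12\sin^{d-1}\vartheta$. Hence
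$$M\ge2(4\phi)^{-(d-1)}\ge2(9m/d)^{d-1}.$$
On the sphere, the square of the last coordinate can be eliminated. So polynomials of degree less than $m$ span a space of dimension at most
$$2\binom{m+d-2}{d-1}\le2(3em/d)^{d-1}<M.$$

Choose unit vectors $v_i\perp p_i$, and for $|t|\le1$ set
$$u_i(t)=\sqrt{1-\phi^2t^2/4}\;p_i+(\phi t/2)\,v_i .$$
Then $\|u_i(t)-p_i\|\le\phi$. The Borsuk–Ulam theorem says that a continuous map $\partial[-1,1]^M\to\mathbb R^{M-1}$ takes the same value at some pair of antipodal points. Thus some $t$ with $\|t\|_\infty=1$ satisfies
$$\sum_iP(u_i(t_i))=\sum_iP(u_i(-t_i))\quad\text{for all polynomials $P$ with }\deg P<m. \tag{1}$$
After reindexing, possibly negating $t$, and rotating, we have $t_1=1$ and $u_1(1)=e_1$.

**The functions.** Let $H(y)=\|y\|^2/2$ for $\|y\|\le2$, and $H(y)=2\|y\|-2$ otherwise. Let $b(y)=(1-\|y\|^2)_+^2$. Define
$$3F_\pm(y)=H(y)+\frac{\phi^2}4\sum_ib\Big(\frac{y-u_i(\pm t_i)}\phi\Big).$$
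The $i$-th bump vanishes outside the open ball of radius $2\phi$ about $p_i$. These balls are disjoint and lie where $\nabla^2H=I$.

The gradient of $b$ is Lipschitz and has norm at most $2$, and the Hessian of $b$ has eigenvalues in $[-4,8]$ almost everywhere. Therefore $\|\nabla F_\pm\|\le1$, and $0\preceq\nabla^2F_\pm\preceq I$ almost everywhere.

Since $\|u_1(1)-u_1(-1)\|=\phi$, the point $e_1$ is the center of a bump of $F_+$ and lies on the rim of a bump of $F_-$. This gives (i). For (ii), take $p=p_1$, $v=v_1$ and $y_0=\sqrt{1-\phi^2/4}\,p$, and use $\nabla b(\mp v/2)=\pm3v/2$.

**Indistinguishability.** Fix a Borel function $\psi:\mathbb R\to[0,1]$ and put $g=\psi(3F_+)-\psi(3F_-)$. Then $|g|\le1$, and $g$ vanishes outside $B(0,2)$. Because the bumps are disjoint,
$$g=\sum_i\big(g_{u_i(t_i)}-g_{u_i(-t_i)}\big),\qquad g_u(y)=\psi\Big(H(y)+\frac{\phi^2}4b\big(\tfrac{y-u}\phi\big)\Big)-\psi(H(y)).$$

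For unit $u$, the value $g_u(y)$ depends only on $\|y\|$ and $\langle y,u\rangle$. Split $y$ into its components along and orthogonal to $u$, and average over the direction of the latter. This writes $\int g_u(y)\langle w,y\rangle^j\,dy$ as a linear combination of the terms
$$\langle w,u\rangle^{j-2l}\big(\|w\|^2-\langle w,u\rangle^2\big)^l,$$
with coefficients independent of $u$. It is thus a polynomial in $u$ of degree at most $j$. By (1), $\int g(y)\langle w,y\rangle^j\,dy=0$ for all $w$ and all $j<m$. Taylor's formula gives
$$|\hat g(w)|\le\operatorname{vol}B(0,2)\,(2\|w\|)^m/m!.$$

Put $\Omega=m/20\ge d/(1440\phi)$. By Fourier inversion, $m!\ge(m/e)^m$ and $\operatorname{vol}B(0,r)\le(2\pi e/d)^{d/2}r^d$,
$$|\mathbb Eg(y+\zeta)|\le(2\pi)^{-d}\int_{B(0,\Omega)}|\hat g|\le\Big(\frac{2e\Omega}d\Big)^d\Big(\frac{2e\Omega}m\Big)^m\le e^{m/10}(e/10)^m\le e^{-m}.$$
Taking the supremum over $\psi$ proves (iii). $\square$

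**Lemma 2.** *For every $\omega>0$, some probability law has characteristic function vanishing outside $B(0,\omega)$ and is within total variation distance $e^{d/2-\nu^2\omega^2/8}$ of $\mathcal N(0,\nu^2I)$.*

*Proof.* Let $\psi$ be the square root of the Gaussian density. For the unitary Fourier transform, $|\hat\psi|^2$ is the density of $\mathcal N(0,I/(4\nu^2))$. Restrict $\hat\psi$ to $B(0,\omega/2)$, invert, and normalize in $L^2$. This gives a real function $\tilde\psi$, and the density $\tilde\psi^2$ has Fourier support in $B(0,\omega)$.

We have $\langle\psi,\tilde\psi\rangle=\sqrt{1-q}$, where, for a standard Gaussian $Z$,
$$q=\mathbb P(\|Z\|>\nu\omega)\le2^{d/2}e^{-\nu^2\omega^2/4}.$$
By Cauchy–Schwarz, $\frac12\int|\psi^2-\tilde\psi^2|\le\|\psi-\tilde\psi\|_2\le\sqrt{2q}$, which is at most the stated bound. $\square$

## B Proof of the Lower Bounds in Section 4

Suppose two admissible margins have no successful output in common, and their answers to any one query differ by at most $\eta$ in total variation. Couple the two runs of an attack query by query. After $n$ queries the outputs differ with probability at most $n\eta$. Success with probability $2/3$ on both margins therefore requires
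$$n\ge1/(3\eta). \tag{2}$$

For Gaussian $\xi$ and $\rho>0$, apply Lemma 2 with $\omega=d/(1440\rho\phi)$, and then Lemma 1(iii). For every $y$, the laws of $F_\pm(y+\xi/\rho)$ differ by at most
$$\eta=e^{-d/(72\phi)}+2\exp\Big(\frac d2-cd\,\frac{\nu^2d}{(\rho\phi)^2}\Big). \tag{3}$$

### B.1 Minimum-Norm Score-based Attacks

Write $s=\epsilon/L_0$, and let $\phi\le1/36$ and $\rho$ satisfy $\rho\phi^2=24s$. By translation invariance we may choose $x_0$. Set
$$f_\pm(x)=L_0\rho\,[F_\pm(e_1+x/\rho)-F_+(e_1)],\qquad x_0=12s\,e_1 .$$
These functions are convex, $L_0$-Lipschitz and $(L_0/\rho)$-smooth. By Lemma 1(i), $f_+(0)=0$, $f_-(0)=-2\epsilon$, and
$$0\le f_\pm(x)-f_\pm(0)-L_0\langle x,e_1\rangle/3\le L_0\|x\|^2/(2\rho).$$
Hence $f_\pm(x_0)\ge2\epsilon$ and $f_\pm(-x_0)\le(-4+3\phi^2)\epsilon\le-\epsilon$. Assumption 3 holds because $24s\le R$.

We have $r_\epsilon(f_-)<12s$. On the other hand, $f_+(x)\le0$ forces $\langle x,e_1\rangle\le0$, and so $\|x-x_0\|\ge12s$. No output succeeds on both margins.

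**Theorem 1.** Take $\rho=\rho_0:=\max\{L_0/L_1,\ \nu\sqrt d\,\alpha^{1/3}\}$, so that Assumption 2 holds. Then
$$\phi^2\le24\alpha^{-4/3}\le\frac{24}{\Gamma^2},\qquad \frac{\nu^2d}{(\rho\phi)^2}=\frac{L_0\nu^2d}{24\epsilon\rho_0}=\frac\Gamma{24}.$$
For $\Gamma\ge C$ we have $\phi\le1/36$, and (2) and (3) give $Q\ge e^{cd\Gamma}$.

**Theorem 3(a) for scores, and Theorem 3(c).** The characteristic function of $\xi^\star$ vanishes outside $B(0,4\sqrt d/\nu)$. Lemma 2 gives another noise with this property, within distance $e^{-d}$ of the Gaussian.

Take $\phi=C_1/\alpha$ with $C_1=96\cdot1440$. Then $4\rho\sqrt d/\nu=d/(1440\phi)$, so Lemma 1(iii) applies to $\zeta=\xi/\rho$ for either noise. By (2), $Q\ge e^{cd\alpha}$. The smoothness constant is $L_0/\rho=C_1^2\epsilon/(24\nu^2d)$, which is at most $L_1$ when $\beta\ge C_1^2/24$. $\square$

### B.2 Fixed-Budget Attacks

Put $\rho=\min\{R,\rho_0\}$ and $L=\min\{L_0,L_1\rho\}$, and define $\phi$ by $L\rho\phi^2=800\epsilon$. Considering the two possible values of $\rho$ shows that $\phi^{-2}\ge\Gamma_R^2/800$. Since $L/\rho\ge L_0/\rho_0$, we also have $\nu^2d/(\rho\phi)^2\ge\Gamma/800$. For $\Gamma_R\ge C$ it follows that $\phi\le1/36$ and that (3) is at most $e^{-cd\Gamma_R}/3$.

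With $y_0,p,v,\lambda$ from Lemma 1(ii), set
$$f_\pm(x)=\epsilon+L\rho\,[F_\pm(y_0+x/\rho)-F_+(y_0)],\qquad x_0=Rp.$$
Assumptions 1 and 2 hold. By convexity,
$$f_\pm(x)\ge\epsilon+L\big(\lambda\langle x,p\rangle\pm\phi\langle x,v\rangle/8\big).$$
Thus $f_\pm(x_0)>0$. Also $f_++f_-\ge2\epsilon$ on $B(x_0,R)$, so no point of this ball is adversarial for both margins.

Let $\sigma=3\phi/64$. The points $x_\pm=\rho(\sigma^2p\mp\sigma v)$ lie in $B(\rho p,\rho)\subset B(x_0,R)$. By smoothness,
$$f_\pm(x_\pm)\le\epsilon+L\rho\Big(\frac{4\sigma^2}3-\frac{\phi\sigma}8\Big)=\epsilon-\frac{3L\rho\phi^2}{1024}\le-\epsilon.$$
So Assumption 3 holds, and (2) proves Theorem 2. $\square$

### B.3 Decision-based Attacks

Along a coordinate axis, $\xi^\star$ has bandwidth at most $4/\nu$. We exploit this by stretching the adversarial region along that axis. Put
$$\phi=\frac{2C_1}{\alpha\sqrt d},\qquad\rho=\frac{24s}{\phi^2},\qquad A=\rho\operatorname{diag}(1,d^{-1/2},\dots,d^{-1/2}).$$
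For $\alpha\ge C$ we have $\phi\le1/36$ and $d\phi^2\le1$. Let
$$K_\pm=\{x:F_\pm(e_1+A^{-1}x)\le F_+(e_1)\}.$$
Let $f_\pm$ be $L_0$ times the signed distance to $K_\pm$, negative inside. It is convex and $L_0$-Lipschitz. Again take $x_0=12s\,e_1$.

By Lemma 1(i) and convexity, $\langle x,e_1\rangle\le0$ on $K_+$ and $\langle x,e_1\rangle\le6s$ on $K_-$. In particular $f_\pm(x_0)>0$. For $\|x\|\le3s$, smoothness gives
$$\rho\,[F_\pm(e_1+A^{-1}x)-F_\pm(e_1)]\le\frac{\langle x,e_1\rangle}3+\frac{9ds^2}{2\rho}\le\frac{\langle x,e_1\rangle+s}3.$$
Since $\rho[F_+(e_1)-F_-(e_1)]=2s$, we get $B(-2se_1,s)\subset K_+$ and $B(0,3s)\subset K_-$. Hence $r_\epsilon(f_+)\le14s$ and $r_\epsilon(f_-)\le10s$, whereas $\operatorname{dist}(x_0,K_+)\ge12s$. Both margins are admissible, and no output succeeds on both.

For $w\in[-4/\nu,4/\nu]^d$ we have $\|Aw\|\le8\rho/\nu=d/(1440\phi)$. So Lemma 1(iii) applies to $\zeta=A^{-1}\xi^\star$. In both instances the label is the same function of $F_\pm(e_1+A^{-1}x+\zeta)$. By (2), $Q^{\rm dec}\ge e^{cd^{3/2}\alpha}$, which completes Theorem 3(a). $\square$

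## C Proof of the Upper Bounds in Section 4

We treat two cases together. In the *Gaussian case*, put $\Lambda=d\alpha^{2/3}$. In the *general case* $\mathbb E\,\xi\xi^\top\preceq\nu^2I$, put $\Lambda=d^{3/2}\alpha$. Throughout, $\alpha\ge1$, $\delta\in(0,1/2)$ is a failure probability, and
$$h=\frac{\epsilon}{100L_0}=\frac{\nu\sqrt d}{100\alpha}.$$

### C.1 Removing the Noise from Band-Limited Averages

**Lemma 3.** *Let $W\in L^1(\mathbb R^d)$ be real, with Fourier support in $\prod_j[-\omega_j,\omega_j]$ in some orthonormal basis. In the Gaussian case put $D=\exp(\frac{\nu^2}2\sum_j\omega_j^2)$. In the general case assume $\nu\sum_j\omega_j\le1/2$ and put $D=2$. For any Borel $g$ with $|g|\le1$, the integral $\int gW$ can be estimated within $\tau$, with probability $1-\delta$, from $\lceil2(D\|W\|_1/\tau)^2\log(2/\delta)\rceil$ observations $g(x+\xi)$.*

*Proof.* Consider the Banach space of real $L^1$ functions with this Fourier support. On it, Bernstein's inequality states that $\|\partial_jG\|_1\le\omega_j\|G\|_1$ [13]. The operator $TG(y)=\mathbb EG(y-\xi)$ maps the space to itself.

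In the Gaussian case $T=\exp(\nu^2\Delta/2)$, so $\|T^{-1}\|\le D$. In the general case $\|I-T\|\le\sum_j\omega_j\mathbb E|\xi_j|\le1/2$, so $\|T^{-1}\|\le2$.

Put $G=T^{-1}W$ and draw $x$ with density $|G|/\|G\|_1$. The variable $\|G\|_1\operatorname{sign}(G(x))\,g(x+\xi)$ has mean $\int g\,TG=\int gW$ and is bounded by $D\|W\|_1$. Hoeffding's inequality finishes the proof. $\square$

We use one fixed envelope. Let $V_1$ be the probability density on $\mathbb R$ proportional to $\int_{|t|}^\infty r\operatorname{sinc}^6r\,dr$. It is even, nonincreasing in $|t|$, and comparable to $(1+|t|)^{-4}$. Its derivative is a multiple of $t\operatorname{sinc}^6t$, so its Fourier support lies in $[-6,6]$.

For $\ell>0$, put $V(y)=\prod_j\ell^{-1}V_1(y_j/\ell)$. This is a symmetric probability density with Fourier support in $[-6/\ell,6/\ell]^d$. It is nonincreasing along rays from the origin and satisfies
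$$\int y_j^2\,V\le C\ell^2,\qquad V\ge(C\ell)^{-d}\ \text{ on }B(0,\ell\sqrt d). \tag{4}$$
The second bound follows from $V_1(t)\ge e^{-C(1+t^2)}$.

### C.2 Testing Membership below the Noise Scale

**Lemma 4.** *Let $K$ be an unknown closed convex set and let $z$ be given. There is a test using $e^{C\Lambda}\log(2/\delta)$ observations $\mathbb I(x+\xi\in K)$ that, with probability $1-\delta$, accepts if $B(z,h)\subset K$ and rejects if $\operatorname{dist}(z,K)>21h$.*

*Proof.* Take $z=0$ and $k=2(d+1)$. Choose $(\ell,a)=(\nu,\alpha^{2/3})$ in the Gaussian case and $(\ell,a)=(24d\nu,\,8k\nu/h)$ in the general case. In both cases $a\ge1$ and $h\le\ell\sqrt d$.

**A one-sided window.** Define the entire function
$$N(t)=\big(\operatorname{sinc}\sqrt{q(t)}\big)^{2k},\qquad q(t)=\frac th+\frac{t^2}{a^2h^2}.$$
On the real line $q\ge-a^2/4$. Moreover $q\le2$ on $[-h,h]$, and $q\ge t/h$ for $t>0$. Therefore
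$$0\le N\le e^{ka},\qquad N\ge(4/9)^k\ \text{ on }[-h,h],\qquad N(t)\le(h/t)^k\ \text{ for }t>0. \tag{5}$$
The function $N$ is integrable and has exponential type at most $\omega=2k/(ah)$. By the Paley–Wiener theorem, its Fourier support lies in $[-\omega,\omega]$.

For a unit vector $u$, build $V$ in an orthonormal basis whose first vector is $u$, and put
$$W_u(y)=N(-\langle u,y\rangle)V(y),\qquad I_u=\int_KW_u,\qquad J_u=\int_Ky\,W_u .$$
Whenever $I_u>0$, the centroid $m_u=J_u/I_u$ belongs to $K$.

**Location of the centroid.** Suppose $B(0,h)\subset K$. Write $t=-\langle u,y\rangle$ and $M_u=\int_{K\cap\{|t|\le h\}}V$. By (4) and (5),
$$I_u\ge(4/9)^kM_u\ge I_0:=\big(ch/(\ell\sqrt d)\big)^d .$$
The set $K$ is convex and contains $0$, and $V$ is nonincreasing along rays. Rescaling thus gives $\int_{K\cap\{|t|\le\theta h\}}V\le\theta^dM_u$ for $\theta\ge1$. Summing over dyadic ranges of $t$,
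$$\int_{K\cap\{t>16h\}}t\,W_u\le\sum_{j\ge4}2^{j+1}h\cdot2^{-jk}\cdot2^{(j+1)d}M_u\le2h\,8^{-(d+1)}M_u\le2hI_u .$$
Consequently
$$\langle u,m_u\rangle\ge-18h\quad\text{for every unit }u. \tag{6}$$

**Estimating the centroid.** Now let $K$ be an arbitrary closed convex set. The functions $W_u$ and $y_jW_u$ have $L^1$ norms at most $e^{ka}$ and $C\ell e^{ka}$. Their Fourier supports lie in the box with $\omega_1=\omega+6/\ell$ and $\omega_j=6/\ell$ for $j>1$.

In the Gaussian case $\nu^2\sum_j\omega_j^2\le Cd\alpha^{2/3}$. In the general case $\nu\sum_j\omega_j=1/2$. So Lemma 3 applies, and in both cases each of $D$, $e^{ka}$, $\ell/h$ and $1/I_0$ is at most $e^{C\Lambda}$. In particular, there is a known $U$ with $h\le U\le he^{C\Lambda}$ and $4\|J_u\|/I_0\le U$ for all $K$ and $u$.

Put $\tau=h/(4U)$. Estimate $I_u$ within $\tau I_0$, and $J_u$ within $\tau I_0h$ in norm. If $\hat I_u<I_0/2$, reject at once; this does not happen when $B(0,h)\subset K$. Otherwise $I_u\ge I_0/4$ and $\|m_u\|\le U$. The estimate $\hat m_u=\hat J_u/\hat I_u$ then satisfies
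$$\|\hat m_u-m_u\|\le2\tau(h+U)\le h.$$

**The test.** Start from $\sigma_0=0$ and run $n=\lceil(2U/h)^2\rceil$ rounds. Given $\sigma_j$, take $u=-\sigma_j/\|\sigma_j\|$, or any unit vector if $\sigma_j=0$, and set $\sigma_{j+1}=\sigma_j+\hat m_u$. Accept if $\|\sigma_n\|\le20hn$. By Lemma 3 and a union bound, $e^{C\Lambda}\log(2/\delta)$ observations make all estimates accurate with probability $1-\delta$.

The average $\sigma_n/n$ is within $h$ of $K$, so acceptance implies $\operatorname{dist}(0,K)\le21h$. Conversely, if $B(0,h)\subset K$, then (6) gives
$$\|\sigma_{j+1}\|^2\le(\|\sigma_j\|+19h)^2+4U^2.$$
By induction $\|\sigma_j\|\le19hj+2U\sqrt j$, and the test accepts. $\square$

### C.3 Decision-based Attacks

Let $K=\{f\le0\}$, and let $x^*$ attain $r_\epsilon(f)$. Then $B(x^*,100h)\subset K\cap B(x_0,2R)$.

Run Lemma 4 at every point of an $h$-net of $B(x_0,2R)$ of size at most $(401\kappa)^d$, with total failure probability $1/3$. This uses $e^{C\Lambda}\kappa^{Cd}$ labels. Let $\hat K$ be the convex hull of the accepted points. If all tests are correct, then
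$$B(x^*,98h)\subset\hat K+B(0,h),\qquad \hat K\subset K+B(0,21h).$$
Comparing support functions in the first inclusion gives $B(x^*,97h)\subset\hat K$.

Output the point $\hat x$ nearest to $x_0$ among those with $B(\hat x,21h)\subset\hat K$. Since $x^*$ is such a point, $\|\hat x-x_0\|\le r_\epsilon(f)$. Comparing support functions in the second inclusion gives $\hat x\in K$. This proves the upper bounds on $Q^{\rm dec}$ in Theorems 1 and 3(b). $\square$

### C.4 Score-based Attacks

With scores we can avoid the net. We first recover values of $f$, and then optimize using them.

**Lemma 5.** *For $z\in B(x_0,R)$, the value $f(z)$ can be estimated within $\epsilon/4$, with probability $1-\delta$, from $e^{C\Lambda}\kappa^C\log(2/\delta)$ score queries. In the Gaussian case with $1\le\beta<\infty$, it also suffices to use $e^{Cd\beta}(\alpha\kappa)^C\log(2/\delta)$ queries.*

*Proof.* The margin vanishes somewhere in $B(x_0,R)$, so $|f(z)|\le2L_0R$. Apply Lemma 4 to $\{f\le\theta\}$ for each of the $O(\kappa)$ multiples $\theta$ of $L_0h$ in $[-3L_0R,3L_0R]$. Levels $\theta\ge f(z)+L_0h$ are accepted, and levels $\theta<f(z)-21L_0h$ are rejected. The least accepted level is within $21L_0h<\epsilon/4$ of $f(z)$.

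For the second claim, let $Y$ have density $V$ with $\ell^2=c\nu^2/\beta=c\epsilon/(L_1d)$. For small $c$, symmetry and (4) give
$$|\mathbb Ef(z+Y)-f(z)|\le\tfrac12L_1\mathbb E\|Y\|^2\le\epsilon/12,\qquad \mathbb Ef(z+Y)^2\le C\epsilon^2(\kappa^2+\alpha^2).$$
Clipping $f$ at $\pm C\epsilon(\kappa^2+\alpha^2)$, with $C$ large, changes the mean by at most $\epsilon/12$. Estimate the clipped mean within $\epsilon/12$ by Lemma 3, with $W=V(\cdot-z)$ and $D=\exp(18\nu^2d/\ell^2)=e^{Cd\beta}$. $\square$

**Lemma 6.** *Let $B$ be a ball of radius at most $R$, on which $f$ can be evaluated with arbitrary errors of size at most $\eta=\epsilon/4$. Put $j_0=\lceil\log_2(8\kappa)\rceil$. There is a procedure that evaluates at most $C^dj_0\log(2j_0/\delta)$ points of $B$, one of which satisfies $f\le\min_Bf+\eta$ with probability $1-\delta$.*

*Proof.* Let $S_j=\{x\in B:f(x)\le\min_Bf+2^j\eta\}$. Then $S_{j_0}=B$. Contracting toward a minimizer shows that $\operatorname{vol}S_{j+1}\le2^d\operatorname{vol}S_j$. For $j=j_0,\dots,1$ we maintain a known convex set $P_j$ with
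$$S_j\subset P_j\subset B,\qquad\operatorname{vol}P_j\le48^d\operatorname{vol}S_j,$$
starting from $P_{j_0}=B$.

Draw and evaluate $C^d\log(2j_0/\delta)$ uniform points of $P_j$. We use the $\varepsilon$-net theorem [14]. For a class of VC dimension $v$, it says that $O(\theta^{-1}(v\log(2v/\theta)+\log(2/\delta')))$ independent points meet every member of probability at least $\theta$, except with probability $\delta'$.

Apply this with $v\le d+1$ and $\theta=384^{-d}$. With probability $1-\delta/j_0$, the sample meets every intersection of $S_{j-1}$ with a halfspace that has volume at least $4^{-d}\operatorname{vol}S_{j-1}$.

Keep the points whose estimate exceeds the smallest estimate in this round by at most $(2^{j-1}+2)\eta$. Let $X$ be their convex hull. All sample points in $S_{j-1}$ are kept. Every kept point has $f\le\min_Bf+(2^j+4)\eta$, so $X\subset S_{j+2}$.

Fix a direction, and let $w$ be the width of $S_{j-1}$ in that direction. The part of $S_{j-1}$ within $w/4$ of either supporting hyperplane contains a copy of $S_{j-1}$ scaled by $1/4$. Hence $X$ meets both parts and has width at least $w/2$. Comparing support functions gives
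$$S_{j-1}\subset P_{j-1}:=B\cap\big(X+\tfrac12(X-X)\big).$$
The set $P_{j-1}$ lies in a translate of $\frac32(X-X)$. The Rogers–Shephard inequality $\operatorname{vol}(X-X)\le4^d\operatorname{vol}X$ [15] yields
$$\operatorname{vol}P_{j-1}\le6^d\operatorname{vol}S_{j+2}\le48^d\operatorname{vol}S_{j-1}.$$
This maintains the invariant. In round $j=1$ the sample meets $S_0$. $\square$

**The attack.** For $r=h,2h,\dots$ up to $R$, run Lemma 6 on $B(x_0,r)$, obtaining values from Lemma 5. Output the first point whose estimate is at most $-\epsilon/4$. Choose the failure probabilities so that they sum to at most $1/3$, and suppose no failure occurs.

Any output is adversarial. Consider the largest multiple $r$ of $h$ with $r\le r_\epsilon(f)$; it is positive because $r_\epsilon(f)\ge100h$. The minimum of $f$ over $B(x_0,r)$ is at most $-0.99\epsilon$, so some estimate in that run is at most $-0.49\epsilon$. The attack therefore stops at radius $r$ or earlier, and succeeds.

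It requests at most $C^d\kappa^C$ values. The first part of Lemma 5 gives $Q\le e^{C\Lambda}\kappa^C$, which completes Theorem 3(b). In the Gaussian case, the cheaper of the two parts gives $Q\le e^{Cd\Gamma}(\alpha\kappa)^C$, which completes Theorem 1. $\square$
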